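\documentclass[11pt]{amsart}
\usepackage{amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\hh}{\mathfrak h}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[Optimal rates on convex domains]{Optimal convergence rates for discretized Monge-Amp\`ere equations on arbitrary convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the semi-discrete approximation of the optimal transport map between positive H\"older densities on two bounded convex domains in $\R^n$. In terms of the spatial resolution $h$, Berman proved the $H^1$-rate $h^{1/2}$ when the potential is uniformly convex, and the rate $h^{1/2^n}$ in general. We prove the optimal rate $h$, in $H^1$ and in $W^{1,p}$ for every finite $p$, and the rate $h^{1-\ep}$ in $W^{1,\infty}$. No smoothness or strict convexity of the domains is assumed, so the Hessian of the potential and its inverse may both be unbounded. The rates follow from a Lipschitz stability theorem for optimal transport maps. Its proof rests on a Liouville theorem on convex cones, which is derived from the Brascamp-Lieb inequality.
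\end{abstract}
\maketitle

\section{Introduction}

In semi-discrete optimal transport one of the two marginals is replaced by a sum of Dirac masses, and the resulting Monge-Amp\`ere equation is solved by computational geometry. The first convergence rates for this scheme are due to Berman \cite{Be}. His better rate, like the later estimates in \cite{LN,MBNW}, requires a bound on the Hessian of the exact solution or on its inverse. Such bounds hold on smooth convex domains, but they fail already for the transport of a square onto a disc. The purpose of this paper is to show that the scheme nevertheless converges at the best possible rate on all convex domains.

\subsection{Background}
In what follows $n\ge2$, the sets $X,Y\subset\R^n$ are bounded convex domains, and
\begin{equation}\label{eq:data}
\mu=f\,dx,\quad \nu=g\,dy,\qquad f\in C^\alpha(\bar X),\quad g\in C^\alpha(\bar Y),\quad \min f,\ \min g>0,
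\end{equation}
are probability measures, where $0<\alpha<1$.

Let $\mu_1$ be any probability measure on $\bar X$. By Brenier's theorem \cite{Br} there is a convex Lipschitz function $\psi_1$ on $\bar Y$, unique up to a constant, with $(\nabla\psi_1)_*\nu=\mu_1$. Its Legendre transform
\[
\phi_1(x):=\max_{y\in\bar Y}\,(x\cdot y-\psi_1(y))
\]
is the Alexandrov solution of the second boundary value problem
\[
g(\nabla\phi_1)\det(\nabla^2\phi_1)\,dx=\mu_1,\qquad \partial\phi_1(\R^n)\subset\bar Y
\]
(see \cite[Lemma 2.2]{Be}). For $\mu_1=\mu$ we write $\phi$ and $\psi$. Thus $\nabla\phi$ is the optimal transport map from $\mu$ to $\nu$.

A \emph{discretization} of $\mu$ is a measure
\[
\mu_h=\sum_{i=1}^N\mu(C_i)\delta_{x_i},\qquad h:=\max_i\operatorname{diam}C_i,
\]
where the cells $C_i\subset X$ partition $X$ up to null sets and $x_i\in C_i$. The corresponding potentials are denoted by $\phi_h$ and $\psi_h$.

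\subsection{Convergence rates}
In \cite[Theorems 1.1, 1.2]{Be} the error $\|\nabla\phi_h-\nabla\phi\|_{L^2(X)}$ is shown to be $O(h^{1/2})$ if $\phi$ is uniformly convex, and $O(h^{1/2^n})$ without that assumption. Our main result is the following.

\begin{thm}\label{thm:rate}
Let $X$ and $Y$ be arbitrary bounded convex domains and let $\mu,\nu$ be as in \eqref{eq:data}. For every $p\in[1,\infty)$ and $\ep\in(0,1)$ there are constants $C_p$ and $C_\ep$ such that every discretization satisfies
\[
\|\nabla\phi_h-\nabla\phi\|_{L^p(X)}\le C_p\,h,\qquad
\|\nabla\phi_h-\nabla\phi\|_{L^\infty(X)}\le C_\ep\,h^{1-\ep}.
\]
The same bounds hold for $\nabla\psi_h-\nabla\psi$ on $Y$.
\end{thm}

Nothing is assumed about the shape of the cells or the position of the points in them. The first rate is optimal: the error is always at least $cN^{-1/n}$, so it has exact order $h$ whenever $N\le Ch^{-n}$. The second estimate is in general false for $\ep=0$. Both facts are proved in Section \ref{sec:sharp}.

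\subsection{Quantitative stability}
Denote by $W_q$ the $L^q$-Wasserstein distance. Since $W_\infty(\mu,\mu_h)\le h$, Theorem \ref{thm:rate} follows from the next result.

\begin{thm}\label{thm:stab}
Under the same assumptions, let $2\le p<q\le\infty$ and $\ep\in(0,1)$. Then every probability measure $\mu_1$ on $\bar X$ satisfies
\begin{align*}
\|\nabla\phi_1-\nabla\phi\|_{L^p(X)}+\|\nabla\psi_1-\nabla\psi\|_{L^p(Y)}&\le C_{p,q}\,W_q(\mu,\mu_1),\\
\|\nabla\phi_1-\nabla\phi\|_{L^\infty(X)}+\|\nabla\psi_1-\nabla\psi\|_{L^\infty(Y)}&\le C_\ep\,W_\infty(\mu,\mu_1)^{1-\ep},
\end{align*}
with constants independent of $\mu_1$.
\end{thm}

The condition $q>p$ cannot be relaxed to $q=p$ (Section \ref{sec:sharp}).

\subsection{Proof by blow-up to cones}
At scales larger than the error itself, the function $u=\psi_1-\psi$ almost solves the Neumann problem for the operator $\dv(g(\nabla^2\psi)^{-1}\nabla\,\cdot\,)$. This operator may degenerate at the boundary, and the boundary may be rough. However, by a monotonicity formula of Collins and Tong \cite{CT}, at all but boundedly many dyadic scales $\psi$ is close, after a linear change of variables, to a $2$-homogeneous function on a convex cone. On such a cone the measures $e^{-\psi/t}dy$ play the role of the heat kernel, and the Brascamp-Lieb inequality forces non-constant solutions to grow at least linearly. This gives an almost Lipschitz estimate for $u$ up to the boundary. An interior singular integral argument then trades the loss $h^{-\ep}$ for a small negative power of the distance to the boundary, which is harmless in $L^p$.

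\subsection{Comparison with previous results}
Following Ambrosio and Gigli \cite{Gi}, Li and Nochetto \cite{LN} obtained a variant of the rate $h^{1/2}$ when $\nabla^2\phi$ is bounded. If the inverse Hessian is also bounded, the transport map is Lipschitz from $W_2$ to $L^2$ as a function of the target, by Manole, Balakrishnan, Niles-Weed and Wasserman \cite{MBNW} (see also \cite{BM}). In that case $\nabla\psi_h$ converges in $L^2$ at the rate $h$. Caja-Lopez, Delgadino and Kitagawa \cite{CDK} proved uniform estimates when all the measures have H\"older densities on smooth uniformly convex domains, which excludes $\mu_h$. For arbitrary pairs of targets, the work of Delalande and M\'erigot \cite{DM} has been followed by the sharp $L^2$-bounds $W_1^{1/4}$ \cite{Me} and, for uniform $\nu$, $W_2^{1/3}$ \cite{OA}.

On arbitrary convex domains one has $\phi\in C^{1,1-\ep}\cap W^{2,p}$, by Savin and Yu \cite{SY} for uniform measures in the plane and by \cite{CT} in general. Inserting this into the energy argument of \cite{MBNW} gives the rate $h$ in $L^p$ for $p<2$; see \eqref{eq:global}. That argument loses a power of $h$ for every $p\ge2$, and in the uniform norm it only reaches exponents below $2/(n+2)$. To our knowledge Theorem \ref{thm:rate} is new in the whole range $2\le p\le\infty$. We point out that \cite{Be} also allows non-convex $X$ and singular $\mu$, which we do not treat. Some restriction is needed to go beyond $h^{1/2}$: already on the line, moving an atom by $h$ creates an $H^1$-error of that order.

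Several ingredients are borrowed. The geometry in Section \ref{sec:prel} is due in substance to Caffarelli \cite{C3} and to Collins and Tong \cite{CT}. We include proofs because we need statements that are uniform under rescaling. Linearizing optimal transport down to a minimal scale is the idea behind the regularity theory of Goldman, Huesmann and Otto \cite{GO,GHO}, which is modelled on \cite{AL}. See \cite{MO} for $C^{1,\alpha}$ boundaries, and \cite{GKT} for higher integrability, up to logarithms, in random matching on the torus. The Brascamp-Lieb inequality was applied to stability questions, in a different way, in \cite{DM}. Our Liouville theorem is suggested by the non-negative curvature of the Hessian metric \cite{Ko}, and its proof uses Gaussian averages as in \cite{Po}.

\subsection{Organization}
Section \ref{sec:prel} describes the exact solution at small scales. Theorems \ref{thm:rate} and \ref{thm:stab} are deduced from two pointwise inequalities in Section \ref{sec:proof}. Their sharpness is the subject of Section \ref{sec:sharp}.

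\section{Preliminaries}\label{sec:prel}

Constants $C,c>0$ may depend on $(X,Y,f,g)$ and on the parameters in the statement at hand, but never on $\mu_1$, on a base point or on a scale. We write $a\asymp b$ if $ca\le b\le Ca$. The ball of radius $R$ about the origin is $B_R$, and $M$ is the Hardy-Littlewood maximal operator, functions being extended by zero.

\subsection{Classical results}
We use the following theorems.
\begin{enumerate}
\item[(A)] \cite{C2,C3} One has $\phi\in C^1(\bar X)\cap C^2(X)$ and $\psi\in C^1(\bar Y)\cap C^2(Y)$. The gradients are mutually inverse homeomorphisms between $\bar X$ and $\bar Y$.
\item[(B)] \cite{C1} Let $w$ be a strictly convex solution of $\det\nabla^2w=k$ in a ball, with $\log k\in C^\beta$ and $0<\beta<1$. Then the interior $C^{2,\beta}$-norms of $w$ are controlled by $\|\log k\|_{C^\beta}$, the Lipschitz norm of $w$ and its modulus of strict convexity.
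\item[(C)] \cite{BL} Let $\rho=e^{-U}dy$ be a probability measure on an open convex set $K$, with $U\in C^2(K)$ and $\nabla^2U>0$. Then $\operatorname{Var}_\rho v\le\int(\nabla^2U)^{-1}\nabla v\cdot\nabla v\,d\rho$ for $v\in C^1(K)\cap L^2(\rho)$.
\end{enumerate}
We also need an observation going back to Calder\'on and Zygmund \cite{CZ}.

\begin{lem}\label{lem:CZ}
Let $F$ be a vector field belonging to $L^q(\R^n)$ for all $q\in(1,\infty)$. For a positive definite matrix $a$, let $w_a$ solve $\dv(a\nabla w_a)=\dv F$ with $\nabla w_a\in L^2(\R^n)$. There is a function $G$ such that $\|G\|_{L^q}\le C_q\|F\|_{L^q}$ for $1<q<\infty$ and, for every $a$,
\[
|\nabla w_a|\le C(|a|+|a^{-1}|)^k\,G\quad\text{a.e.},\qquad k=k(n).
\]
\end{lem}
\begin{proof}
The map $F\mapsto\nabla w_a$ has symbol $\omega\otimes\omega/(a\omega\cdot\omega)$. Expand it in an orthonormal basis of spherical harmonics, ordered by degree, and let $R_j$ be the multiplier operator of the $j$th basis element. Mikhlin's theorem gives $\|R_j\|_{L^q\to L^q}\le C_qj^{l}$ with $l=l(n)$. Each derivative of the symbol on the sphere is bounded by a power of $|a|+|a^{-1}|$, so the $j$th coefficient is at most $C(|a|+|a^{-1}|)^kj^{-l-2}$. Take $G=\sum_jj^{-l-2}|R_jF|$.
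\end{proof}

\subsection{Sections}
Given $z\in\bar Y$, put $x_z=\nabla\psi(z)$ and define, on $\bar X-x_z$ and $\bar Y-z$ respectively,
\[
\phi_z(x)=\phi(x_z+x)-\phi(x_z)-z\cdot x,\qquad \psi_z(y)=\psi(z+y)-\psi(z)-x_z\cdot y.
\]
These functions are non-negative and $x\cdot y\le\phi_z(x)+\psi_z(y)$, with equality on the graph $\Gamma_z=\{y=\nabla\phi_z(x)\}$. Let $\gamma$ be the translated optimal plan, a measure on $\Gamma_z$. Set
\[
S(z,r)=\{\phi_z\le r^2\},\qquad S^*(z,r)=\{\psi_z\le r^2\},\qquad d(z,z')^2=(x_z-x_{z'})\cdot(z-z').
\]
Everything in this section is symmetric in the two marginals.

\begin{lem}\label{lem:sec}
Write $S=S(z,r)$ and $S^*=S^*(z,r)$. The following hold with constants, including $\sigma\in(0,1)$, that depend only on $n$ and the upper and lower bounds of $f$ and $g$.
\begin{enumerate}
\item[(i)] $|S|\asymp|S^*|\asymp\gamma\{x\cdot y\le r^2\}$, and $|x\cdot y|\le Cr^2$ on $S\times S^*$.
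\item[(ii)] $\phi_z(x)\asymp\psi_z(y)\asymp x\cdot y$ on $\Gamma_z$.
\item[(iii)] $t^C\phi_z(x)\le\phi_z(tx)\le t^{1+c}\phi_z(x)$ for $0<t\le1$.
\item[(iv)] If $S$ contains a ball of radius $\varrho$, then $|y|\le Ct^\sigma r^2/\varrho$ on $S^*(z,tr)$ for $0<t\le1$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) By convexity, $(x/2)\cdot\nabla\phi_z(x/2)\le\phi_z(x)$. Hence the first projection of $\Gamma_z\cap\{x\cdot y\le r^2\}$ lies between $S/2$ and $S$. The same holds for the second projection and $S^*$, which compares the volumes.

Shrink $S$ and $S^*$ about their barycenters by the factor $1-c$. For small $c$, the volume comparison provides $(x_1,y_1)\in\Gamma_z$ with $x_1$ and $y_1$ in the shrunken sets. A non-negative affine function on $S$ is at most $n+1$ times its value at the barycenter, hence at most $(n+1)/c$ times its value at $x_1$. Apply this in each variable to $2r^2-x\cdot y$, which is non-negative on $S\times S^*$ and at most $2r^2$ at $(x_1,y_1)$.

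(ii) Expanding the product and using (i) gives $d(z',z'')\le C\max(d(z,z'),d(z,z''))$. Fix $(x,y)\in\Gamma_z$ with $x\ne0$. Put $\ell(t)=\phi_z(tx)$, $a=\ell(1)$ and $b=\ell'(1)=x\cdot y\ge a>0$. The points $z_t=z+\nabla\phi_z(tx)$ satisfy $d(z_t,z_{t'})^2=(t-t')(\ell'(t)-\ell'(t'))$. Choose $t$ with $\ell'(t)=\sqrt{ab}$. Then $(1-t)\sqrt{ab}\le a$, so both $d(z_0,z_t)^2$ and $d(z_t,z_1)^2$ are at most $\sqrt{ab}$. Thus $b\le C\sqrt{ab}$, that is, $b\le Ca$.

(iii) By (ii) and the identity $x\cdot y=\phi_z+\psi_z$ on $\Gamma_z$, we have $(1+c)\ell\le t\ell'\le C\ell$. Integrate.

(iv) By (iii), $S(z,tr)\supset t^{2-\sigma}S$ for some $\sigma>0$. So $S(z,tr)$ contains a ball of radius $t^{2-\sigma}\varrho$, and (i) applies.
\end{proof}

Fix $r_1\ge1+2\max d$ so large that the sections of radius $r_1$ are the whole translated domains. By (iv),
\begin{equation}\label{eq:small}
S(z,r),\ S^*(z,r)\subset B_{Cr^\sigma}\qquad(r\le r_1).
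\end{equation}

\subsection{The monotonicity formula of Collins and Tong}
Let $\chi(t)=(1-t)_+^2$. At interior points of $\Gamma_z$, where $\nabla^2\psi_z=(\nabla^2\phi_z)^{-1}$, set
\[
Q=\nabla^2\phi_z\,x\cdot x+\nabla^2\psi_z\,y\cdot y-2x\cdot y=\big|(\nabla^2\phi_z)^{-1/2}(\nabla^2\phi_z\,x-y)\big|^2.
\]

\begin{lem}\label{lem:mono}
For a suitable constant $C_1$, the function
\[
\Theta(z,r)=e^{-C_1r^{\alpha\sigma}}r^{-n}\int\chi(x\cdot y/r^2)\,d\gamma
\]
satisfies, for $r\le r_1$,
\begin{equation}\label{eq:mono}
-r\,\partial_r\Theta\ge c\,r^{-n-2}\int|\chi'(x\cdot y/r^2)|\,Q\,d\gamma.
\end{equation}
Moreover $\Theta\asymp1$ and $|S(z,r)|\asymp|S^*(z,r)|\asymp r^n$ in this range.
\end{lem}
\begin{proof}
Along each ray from the origin in $X-x_z$, the function $|x|^n\chi(x\cdot\nabla\phi_z/r^2)$ starts at zero and ends non-negative. Integrating its radial derivative gives
\[
n\int\chi\,dx\ge r^{-2}\int|\chi'|\,(x\cdot y+\nabla^2\phi_z\,x\cdot x)\,dx.
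\]
By \eqref{eq:small} and the H\"older continuity of $f$, we may replace $dx$ by $d\gamma$ at the cost of a factor $1+Cr^{\alpha\sigma}$. Averaging with the symmetric inequality yields
\[
n(1+Cr^{\alpha\sigma})\int\chi\,d\gamma\ge r^{-2}\int|\chi'|\,(2x\cdot y+Q/2)\,d\gamma.
\]
Since $r\partial_r\int\chi\,d\gamma=2r^{-2}\int|\chi'|\,x\cdot y\,d\gamma$, this proves \eqref{eq:mono}. In particular $\Theta(z,r)\ge\Theta(z,r_1)\ge c$. On the other hand, John's lemma and the bound $|x\cdot y|\le Cr^2$ give $|S||S^*|\le Cr^{2n}$. The remaining claims now follow from Lemma \ref{lem:sec}(i).
\end{proof}

Given $\tau\in(0,1)$, call a radius $r$ \emph{$\tau$-good} at $z$ if
\[
r\le\tau^2\quad\text{and}\quad\Theta(z,\tau r)-\Theta(z,r/\tau)\le\tau.
\]
The function $\Theta$ is monotone and bounded. Hence \emph{at most $C_\tau$ of the intervals $[2^{-j-1},2^{-j}]$, $j\ge0$, contain a radius that is not $\tau$-good at $z$}, where $C_\tau$ is independent of $z$.

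\subsection{Rescalings}\label{sub:resc}
Let $r\le1$. A \emph{rescaling at $(z,r)$} is a change of variables
\[
x=x_z+L\hat x,\qquad y=z+L^*\hat y,\qquad L^*:=r^2(L^{T})^{-1},\quad|\det L|=r^n,
\]
such that $\hat S=L^{-1}S(z,r)$ and $\hat S^*=(L^*)^{-1}S^*(z,r)$ lie in $B_{C_0}$. If $C_0$ is large, rescalings exist: put $\hat S$ in John position and use Lemmas \ref{lem:sec}(i) and \ref{lem:mono}. For $r=1$ we can take $L=I$. All statements below hold for any fixed $C_0$, with constants depending on it.

The sets $\hat S$ and $\hat S^*$ have volume $\asymp1$, so each contains a ball of radius $c$. The rescaled potentials are $\hat\phi=r^{-2}\phi_z\circ L$ and $\hat\psi=r^{-2}\psi_z\circ L^*$, with domains $\hat X,\hat Y$ and graph $\hat\Gamma$. The densities $\hat f,\hat g$ are obtained by composition. Their H\"older seminorms are $O(r^{\alpha\sigma})$, by \eqref{eq:small}. Lemma \ref{lem:sec} holds for the rescaled data with the same constants.

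\begin{lem}\label{lem:cpt}
Let $R\ge1$. If $(x,y)\in\hat\Gamma$ and one of $|x|$, $|y|$, $x\cdot y$ is at most $R$, then all three are at most $C_R$. Any two such points satisfy
\begin{equation}\label{eq:biholder}
|x-x'|+|y-y'|\le C_R\big((x-x')\cdot(y-y')\big)^{\sigma/2}.
\end{equation}
\end{lem}
\begin{proof}
If $x\cdot y\le R$, then $x\in R\hat S$ and $y\in R\hat S^*$ by convexity. Suppose $|x|\le R$, and let $x_1$ be the center of a ball of radius $c$ in $\hat S$. On this ball $0\le\hat\phi\le1$, so $|\nabla\hat\phi(x_1)|\le1/c$. The first inequality of Lemma \ref{lem:sec}(iii), based at $x_1$, gives $\hat\phi(x)\le C_R$. Then $x\cdot y\le C_R$ by (ii). The case $|y|\le R$ is symmetric. Finally, the sections of radius $C_R$ based at $(x,y)$ contain $\hat S-x$ and $\hat S^*-y$, so \eqref{eq:biholder} follows from (iv).
\end{proof}

Thus, on bounded sets, the maps $\nabla\hat\phi$ and $\nabla\hat\psi$ are uniformly H\"older continuous, and the potentials have a uniform modulus of strict convexity. Apply (B) to $\det\nabla^2\hat\psi=\hat g/\hat f(\nabla\hat\psi)$. For some $\beta\in(0,\alpha]$ we get
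\begin{equation}\label{eq:int}
\|\nabla^2\hat\psi\|_{C^\beta}+\|(\nabla^2\hat\psi)^{-1}\|_{C^\beta}\le C_R\quad\text{on }\{y\in\hat Y\cap B_R:\operatorname{dist}(y,\partial\hat Y)\ge1/R\}.
\end{equation}
Consequently every sequence of rescalings has a convergent subsequence, in the following sense. The domains converge locally in Hausdorff distance to convex domains $X_\infty,Y_\infty$. The potentials converge to functions $\phi_\infty,\psi_\infty$ with bounded sublevel sets, in $C^1$ on bounded sets up to the boundary and in $C^2_{loc}$ in the interior. The sublevel sets of positive level converge in Hausdorff distance.

\begin{lem}\label{lem:cone}
Consider a convergent sequence of rescalings at $(z_k,r_k)$, where $r_k$ is $\tau_k$-good at $z_k$ and $\tau_k\to0$. Then $X_\infty$ and $Y_\infty$ are cones with vertex $0$. The functions $\phi_\infty$ and $\psi_\infty$ are $2$-homogeneous, and smooth in the interior.
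\end{lem}
\begin{proof}
Along a subsequence the densities tend to constants $f_\infty,g_\infty$. So the limits have constant Hessian determinant, and are smooth by \eqref{eq:int} and Schauder theory. Integrate \eqref{eq:mono} against $dr/r$ over $[Rr_k,2Rr_k]$, with $R$ arbitrary, and use Fatou's lemma. This shows that $Q=0$ in the limit, that is, $\nabla(x\cdot\nabla\phi_\infty-2\phi_\infty)=0$. Evaluating at the origin gives $x\cdot\nabla\phi_\infty=2\phi_\infty$.

Extend $\phi_\infty$ homogeneously to the cone generated by $X_\infty$. Then
\[
\lim_k\Theta(z_k,tr_k)=f_\infty\int_{X_\infty/t}\chi(2\phi_\infty)\,dx,
\]
and the left side does not depend on $t>0$. So the nested open convex sets $(X_\infty/t)\cap\{2\phi_\infty<1\}$ all coincide, which means that $X_\infty$ is a cone.
\end{proof}

Put $\hat\delta(y)=\min(1,\operatorname{dist}(y,\partial\hat Y))$, and define $\delta$ on $Y$ in the same way.

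\begin{prop}\label{prop:hess}
For every $\ep\in(0,1)$ and $R\ge1$, all rescalings satisfy
\begin{gather}
|L|+|L^*|\le C_\ep r^{1-\ep},\qquad|L^{-1}|\le C_\ep r^{-1-\ep},\label{eq:L}\\
|\nabla^2\hat\psi|+|(\nabla^2\hat\psi)^{-1}|\le C_{R,\ep}\,\hat\delta^{-\ep}\quad\text{on }\hat Y\cap B_R.\label{eq:hess}
\end{gather}
\end{prop}
\begin{proof}
We may assume $\ep\le1/2$. Let $K(z,r)=S(z,r)-S(z,r)$. By Lemma \ref{lem:cone} and compactness, there is $\tau$ such that $K(z,r/2)\subset2^{\ep-1}K(z,r)$ whenever $r$ is $\tau$-good at $z$. At the boundedly many other dyadic steps we use $K(z,r/2)\subset K(z,r)$. Hence
\begin{equation}\label{eq:K}
K(z,tr)\subset C_\ep t^{1-\ep}K(z,r)\qquad(t,r\le1),
\end{equation}
and likewise for $S^*$. Since $L^{-1}=r^{-2}(L^*)^T$, this gives \eqref{eq:L}.

Let $y\in\hat Y\cap B_R$ correspond to $z'\in Y$, and let $L_1$ be a rescaling at $(z',tr)$, with potential $\tilde\psi$. By \eqref{eq:K} at $z'$ and Lemma \ref{lem:cpt}, the matrices $P=L^{-1}L_1$ and $P^*=(L^*)^{-1}L_1^*$ have norm at most $Ct^{1-\ep}$. For $t=c\,\hat\delta(y)^2$ the domain of $\tilde\psi$ therefore contains $B_1$, and \eqref{eq:int} applies to $\tilde\psi$ at the origin. The matrices
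\[
\nabla^2\hat\psi(y)=t^{-2}P\,\nabla^2\tilde\psi(0)P^T,\qquad\nabla^2\hat\psi(y)^{-1}=t^{-2}P^*\,\nabla^2\tilde\psi(0)^{-1}(P^*)^T
\]
are thus bounded by $C\hat\delta(y)^{-4\ep}$. As $\ep$ is arbitrary, \eqref{eq:hess} follows.
\end{proof}

\section{Proof of Theorems \ref{thm:rate} and \ref{thm:stab}}\label{sec:proof}

\subsection{The key pointwise inequalities}
Fix $q>2$. Choose $s\in(2,q)$ so close to $2$ that its conjugate exponent $s'$ satisfies $1/s'-1/s<1/n$. Then $W^{1,s'}$ embeds compactly in $L^{s_1}$, for some $s_1>s$, on bounded convex domains.

Let $\mu_1\neq\mu$ and put $u=\psi_1-\psi$. By the gluing lemma there are random points $\xi,\xi'$, \emph{both with law $\nu$}, such that the law of $(\nabla\psi_1(\xi),\nabla\psi(\xi'))$ is a $W_q$-optimal coupling of $\mu_1$ and $\mu$. Set
\[
V=\nabla\psi_1(\xi)-\nabla\psi(\xi'),\qquad Z=\xi'-\xi,
\]
so that $\|V\|_q=W_q(\mu,\mu_1)$. The local size of $V$ is measured by
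\[
H(z)=\sup_{\varrho>0}\Big(\varrho^{-n}\,\E\big[|V|^s;\ |\xi-z|<\varrho\text{ or }|\xi'-z|<\varrho\big]\Big)^{1/s}.
\]
Apply the maximal theorem to the conditional expectations of $|V|^s$ given $\xi$ and given $\xi'$. This gives
\begin{equation}\label{eq:H}
\|H\|_{L^q(Y)}\le C\|V\|_q.
\end{equation}
Next, define on $Y$
\[
A=g\,(\nabla^2\psi)^{-1},\qquad F(y)=A(y)\,\E[V\mid\xi=y],
\]
and let $G$ be associated with $F$ by Lemma \ref{lem:CZ}. The quantity to be estimated is
\[
D(z)=|\nabla\psi_1(z)-\nabla\psi(z)|+|\nabla\phi_1(x_z)-\nabla\phi(x_z)|.
\]

\begin{thm}\label{thm:key}
For every $\ep\in(0,1)$ and almost every $z\in Y$,
\begin{align}
D(z)&\le C_\ep\,H(z)^{1-\ep},\label{eq:key1}\\
D(z)&\le C_\ep\,\delta(z)^{-\ep}\big(H(z)+MG(z)\big).\label{eq:key2}
\end{align}
\end{thm}

In a rescaling at $(z,r)$ we use the quantities
\[
\hat u=r^{-2}u(z+L^*\,\cdot\,)-\text{const},\qquad\hat V=L^{-1}V,\qquad\hat\E=r^{-n}\E,
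\]
where the constant is at our disposal. The rescaled points $\hat\xi,\hat\xi'$ both have distribution $\hat g\,dy$ under $\hat\E$, and $\hat\psi_1=\hat\psi+\hat u$ is convex. Let $\cA_R$ be the event that $\hat\xi$ or $\hat\xi'$ lies in $B_R$. By \eqref{eq:L}, for all $R>0$,
\begin{equation}\label{eq:omega}
\omega_R:=\hat\E[|\hat V|^s;\cA_R]^{1/s}\le C_\ep R^{n/s}r^{-1-\ep}H(z).
\end{equation}
\emph{When working inside a rescaling we omit the hats}, and norms over $B_R$ are taken over its intersection with the rescaled domain.

\subsection{Energy inequalities}
The definition of $V$, the convexity of $\psi_1$ and Taylor's formula for $\psi$ at $\xi'$ give
\begin{gather}
\nabla u(\xi)=V+JZ,\qquad J:=\int_0^1\nabla^2\psi(\xi'-tZ)\,dt,\label{eq:J}\\
u(\xi')-u(\xi)\ge V\cdot Z+\int_0^1(1-t)\,\nabla^2\psi(\xi'-tZ)Z\cdot Z\,dt.\notag
\end{gather}
The function $\delta$ is concave, so $\delta(\xi'-tZ)\ge t\delta(\xi)$. Put $m=\delta(\xi)^{-\ep_0}$ with $\ep_0>0$ small. By \eqref{eq:hess}, in any rescaling and whenever $\xi,\xi'\in B_R$,
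\begin{equation}\label{eq:energy}
|J|+|J^{-1}|\le Cm,\qquad u(\xi')-u(\xi)\ge V\cdot Z+\frac{|Z|^2}{Cm}.
\end{equation}
Since the domain is convex, $\int_{B_R}\delta^{-1/2}\le C_R$. Thus any given moment of $m$ on $\{\xi\in B_R\}$ is bounded if $\ep_0$ is small enough. We use this freely in H\"older's inequality.

In the original coordinates, take expectations in \eqref{eq:energy}. As $\E u(\xi')=\E u(\xi)$, we get $\|m^{-1/2}Z\|_2\le C\|m^{1/2}V\|_2\le C\|V\|_s$. Hence $\|mZ\|_{s'}\le C\|V\|_s$. By \eqref{eq:J} and the Sobolev inequality, for every $z\in\bar Y$,
\begin{equation}\label{eq:global}
\inf_{c\in\R}\|u-c\|_{L^s(Y)}\le C\|\nabla u\|_{L^{s'}(Y)}\le C\|V\|_s\le CH(z).
\end{equation}

To localize this argument we must rule out long displacements. Call a pair $(y_0,y_1)\in\bar Y\times\bar Y$ \emph{matched} if $\nabla\psi(y_0)$ is a subgradient of $\psi_1|_{\bar Y}$ at $y_1$. For almost every $z$, the pairs
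\begin{equation}\label{eq:pairs}
\big(\nabla\phi(\nabla\psi_1(z)),\,z\big)\quad\text{and}\quad\big(z,\,\nabla\phi_1(x_z)\big)
\end{equation}
are matched.

\begin{lem}\label{lem:local}
Given $R\ge1$ and $\varrho\in(0,1]$, there is $\tau>0$ such that the following hold in any rescaling with $\|u\|_{L^s(B_{R+3})}\le\tau$.
\begin{enumerate}
\item[(a)] A matched pair with one point in $B_{R+1}$ satisfies $|y_0-y_1|+|\nabla\psi(y_0)-\nabla\psi(y_1)|\le\varrho$. In particular $|\nabla u|\le\varrho$ a.e.\ in $B_R$.
\item[(b)] $|Z|\le2\varrho$ on $\cA_R\cap\{|V|\le\tau\}$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) By equicontinuity of $\nabla\psi$ it suffices to bound $|y_0-y_1|$. Suppose that $|y_0-y_1|>\varrho$ along a convergent sequence of rescalings with $\tau\to0$. The convex functions $\psi_1$ converge to $\psi_\infty$ locally uniformly in $Y_\infty\cap B_{R+3}$, together with their gradients. So for any sequence of points $y_2\in\bar Y\cap B_{R+2}$ there are points $y$ with $|y-y_2|+|\nabla\psi_1(y)-\nabla\psi(y_2)|\to0$. Write $x_i=\nabla\psi(y_i)$. Monotonicity of $\partial\psi_1$ gives
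\begin{equation}\label{eq:mon}
(x_0-x_2+o(1))\cdot(y_1-y_2+o(1))\ge0.
\end{equation}

If $y_0\in B_{R+1}$, let $e$ be the unit vector in the direction $y_1-y_0$ and take $y_2=y_0+\varrho e/2$. Dividing \eqref{eq:mon} by $|y_1-y_2|\ge\varrho/2$ gives $(x_2-x_0)\cdot e\le o(1)$. This contradicts \eqref{eq:biholder}.

If $y_1\in B_{R+1}$, fix $\varrho'>0$ such that $|x-x_1|\le\varrho'$ implies $|\nabla\phi(x)-y_1|\le\varrho$. Then $|x_0-x_1|>\varrho'$. Let $e$ be the unit vector in the direction $x_0-x_1$, and take $x_2=x_1+\varrho'e/2$ and $y_2=\nabla\phi(x_2)$. Dividing \eqref{eq:mon} by $|x_0-x_2|\ge\varrho'/2$ gives $e\cdot(y_2-y_1)\le o(1)$. This again contradicts \eqref{eq:biholder}.

(b) Let $y_0=\nabla\phi(\nabla\psi_1(\xi))$. The pair $(y_0,\xi)$ is matched, and $\nabla\psi(y_0)-\nabla\psi(\xi')=V$. If $\xi\in B_R$, then (a) gives $|y_0-\xi|\le\varrho$, and then equicontinuity of $\nabla\phi$ gives $|y_0-\xi'|\le\varrho$. If $\xi'\in B_R$, use the same two facts in the opposite order.
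\end{proof}

\begin{lem}[Caccioppoli inequality]\label{lem:cacc}
For $R\ge1$ there is $c_R>0$ such that, in any rescaling with $\cN:=\|u\|_{L^s(B_{5R})}+\omega_{5R}\le c_R$,
\[
\|\nabla u\|_{L^{s'}(B_R)}+\E\big[\min(|Z|,1)^{s'};\cA_R\big]^{1/s'}\le C_R\,\cN.
\]
\end{lem}
\begin{proof}
Take $\tau$ from Lemma \ref{lem:local} for the radius $2R$ and $\varrho=1/2$. Assume $\cN\le\min(\tau,1)$ and put $\cG=\cA_{2R}\cap\{|V|\le\tau\}$. On $\cG$ both $\xi$ and $\xi'$ lie in $B_{3R}$, while $\cA_{2R}\setminus\cG$ has measure at most $C\cN^s$. Let $0\le\eta\le1$ be a smooth cut-off, equal to $1$ on $B_R$ and supported in $B_{2R}$. Then
\[
\E\big[(\eta^2u)(\xi')-(\eta^2u)(\xi)\big]=0.
\]
By H\"older's inequality, the complement of $\cG$ contributes at most $C\cN^{1+s/s'}=C\cN^s\le C\cN^2$ in absolute value. On $\cG$, put $\bar\eta^2=(\eta(\xi)^2+\eta(\xi')^2)/2$ and $U=|V|+|u(\xi)|+|u(\xi')|$. By \eqref{eq:energy}, the integrand there is
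\[
\bar\eta^2\big(u(\xi')-u(\xi)\big)+\big(\eta(\xi')^2-\eta(\xi)^2\big)\frac{u(\xi)+u(\xi')}2\ \ge\ \frac{\bar\eta^2|Z|^2}{Cm}-C\bar\eta|Z|U.
\]
Young's and H\"older's inequalities give
\[
\E[\bar\eta^2|Z|^2/m;\cG]\le C\,\E[mU^2;\cG]+C\cN^2\le C\cN^2.
\]
Since $s'<2$, it follows that $\E[(m|Z|)^{s'};\cG\cap\cA_R]\le C\cN^{s'}$. On $\cG$ we conclude using $|\nabla u(\xi)|\le|V|+Cm|Z|$. On $\cA_R\setminus\cG$, both $\min(|Z|,1)$ and $|\nabla u(\xi)|1_{B_R}(\xi)$ are at most $1\le|V|/\tau$.
\end{proof}

\subsection{A Liouville theorem on convex cones}
The blow-up limits of $u$ will only be known to lie in $W^{1,s'}$, so they cannot be used as test functions. The one-sided condition \eqref{eq:weak} below, which the limits inherit from \eqref{eq:energy}, gets around this.

\begin{prop}\label{prop:liou}
Let $K=Y_\infty$ and $\psi_\infty$ be as in Lemma \ref{lem:cone}, and put $A_\infty=(\nabla^2\psi_\infty)^{-1}$. Let $v\in W^{1,s'}(K\cap B_R)$ for all $R$. Assume that
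\begin{equation}\label{eq:weak}
\int_K(v-c)\,A_\infty\nabla v\cdot\nabla\eta\,dy\le0\qquad\text{for all }c\in\R,\ \ 0\le\eta\in C_c^\infty(\R^n),
\end{equation}
and that, for some $\ep\in(0,1)$,
\begin{equation}\label{eq:growth}
\inf_{c\in\R}\Big(t^{-n}\int_{\{\psi_\infty\le t^2\}}|v-c|^s\Big)^{1/s}\le t^{1-\ep}\qquad(t\ge1).
\end{equation}
Then $v$ is constant.
\end{prop}
\begin{proof}
On bounded sets $v\in L^{s_1}$, and $A_\infty$ has all moments by \eqref{eq:hess}. So the integral in \eqref{eq:weak} converges. Letting $c\to\pm\infty$ shows that $\dv(A_\infty\nabla v)=0$ in $K$, so $v$ is smooth in $K$. By \eqref{eq:weak}, the distribution $\dv(1_K(v-c)A_\infty\nabla v)$ is a non-negative measure on $\R^n$. In $K$ it has density $A_\infty\nabla v\cdot\nabla v$. Therefore
\[
\int_K\eta\,A_\infty\nabla v\cdot\nabla v\le-\int_K(v-c)\,A_\infty\nabla v\cdot\nabla\eta.
\]
By mollification this holds for all Lipschitz $\eta\ge0$ with compact support.

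Take $\eta=\vartheta(\psi_\infty)$, with $\vartheta\ge0$ smooth and compactly supported. Homogeneity gives $A_\infty\nabla\psi_\infty=y$ and $y\cdot\nabla\psi_\infty=2\psi_\infty$. The vector field $y$ is tangent to $\partial K$, so integration by parts yields
\[
\int_K\vartheta(\psi_\infty)A_\infty\nabla v\cdot\nabla v\le\frac12\int_K(v-c)^2\big(n\vartheta'(\psi_\infty)+2\psi_\infty\vartheta''(\psi_\infty)\big).
\]
Comparing the optimal constants in \eqref{eq:growth} for consecutive dyadic $t$ shows that \eqref{eq:growth} holds with $c=0$, up to a constant factor. We may therefore pass to $\vartheta(\psi_\infty)=e^{-\psi_\infty/t}$.

Let $\rho_t=c_0t^{-n/2}e^{-\psi_\infty/t}$, where $c_0$ is chosen so that this is a probability density on $K$. By homogeneity $c_0$ is independent of $t$. The last inequality becomes
\[
\int_KA_\infty\nabla v\cdot\nabla v\,\rho_t\le\int_K(v-c)^2\,\partial_t\rho_t.
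\]
Put $I(t)=\operatorname{Var}_{\rho_t}v$. For $c=\int v\rho_t$ the right side equals $I'(t)$. By (C), the left side is at least $I(t)/t$. Hence $I(t)\ge tI(1)$ for $t\ge1$. But the growth bound gives $I(t)\le\int v^2\rho_t\le Ct^{1-\ep}$. So $I(1)=0$.
\end{proof}

\subsection{Decay of the oscillation up to the boundary}
In the original coordinates, fix $z\in\bar Y$ and put
\[
\Omega(r)=\inf_{c\in\R}\Big(r^{-n}\int_{z+S^*(z,r)}|u-c|^s\,dy\Big)^{1/s}.
\]

\begin{prop}\label{prop:decay}
For every $\ep\in(0,1)$ there is $C_\ep$ such that $\Omega(r)\le C_\ep H(z)r^{1-\ep}$ whenever $r^{1+\ep}\ge C_\ep H(z)$. Consequently, for such $r\le1$, every rescaling at $(z,r)$ satisfies
\begin{equation}\label{eq:decay}
\inf_{c\in\R}\|\hat u-c\|_{L^s(B_5)}\le C\,r^{-1-\ep}H(z).
\end{equation}
\end{prop}
\begin{proof}
\emph{Step 1.} We claim that there is $\tau>0$, independent of $\mu_1$ and $z$, such that no $\tau$-good radius $r$ satisfies
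\begin{equation}\label{eq:bad}
\tau^{-1}H(z)r^{1-\ep}<\Omega(r)\le\tau r^2\qquad\text{and}\qquad\Omega(tr)\le t^{1-\ep}\Omega(r)\ \text{ for all }t\ge1.
\end{equation}
Otherwise there are counterexamples with $\tau_k\to0$. Pass to convergent rescalings at $(z_k,r_k)$; the limit is conical by Lemma \ref{lem:cone}. Put $\lambda_k=\Omega(r_k)/r_k^2\to0$. Choose the additive constant in the rescaled function $u_k$ to be optimal on the unit section, and set $v_k=u_k/\lambda_k$. By \eqref{eq:bad}, \eqref{eq:omega} and Lemma \ref{lem:cpt}, for every $R$,
\[
\|v_k\|_{L^s(B_R)}\le C_R,\qquad\omega_R\le C_R\tau_k\lambda_k.
\]
Lemma \ref{lem:cacc} now bounds $v_k$ in $W^{1,s'}(B_R)$. For large $R$, the intersections of the domains with $B_R$ are convex and contain balls of radius $c$, so they have uniformly bounded extension operators. After extending and passing to a diagonal subsequence, $v_k\to v$ strongly in $L^{s_1}$ and weakly in $W^{1,s'}$ on bounded sets. The limit satisfies \eqref{eq:growth}, with equality at $t=1$. By Proposition \ref{prop:liou}, we reach a contradiction once \eqref{eq:weak} is verified.

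\emph{Step 2.} Let $0\le\eta\in C_c^\infty(B_R)$. The bounds above persist if a fixed constant is subtracted from $v_k$, so it suffices to treat $c=0$. Put $\cG=\cA_R\cap\{|V|\le\tau_k\}$. By Lemma \ref{lem:local}, $Z\to0$ uniformly on $\cG$. By Lemma \ref{lem:cacc}, $\|Z1_\cG\|_{s'}\le C\lambda_k$. The event $\cA_R\setminus\cG$ has measure at most $C\lambda_k^s$, so it contributes $O(\lambda_k^s)=o(\lambda_k^2)$ to the identity $\E[(\eta u_k)(\xi')-(\eta u_k)(\xi)]=0$. Thus
\[
\E\big[\eta(\xi')(u_k(\xi')-u_k(\xi));\cG\big]+\E\big[u_k(\xi)(\eta(\xi')-\eta(\xi));\cG\big]=o(\lambda_k^2).
\]
By \eqref{eq:energy}, the first term is at least $-C\omega_R\lambda_k=-o(\lambda_k^2)$. In the second term, write
\[
\eta(\xi')-\eta(\xi)=\nabla\eta(\xi)\cdot J^{-1}(\nabla u_k(\xi)-V)+o(1)|Z|,
\]
using \eqref{eq:J}. By H\"older's inequality, the parts containing $V$ and $o(1)|Z|$ contribute $o(\lambda_k^2)$. Dividing by $\lambda_k^2$ we obtain
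\[
\int v_k\,A_k\nabla v_k\cdot\nabla\eta\,dy\le o(1),\qquad A_k(y):=g(y)\,\E[J^{-1}1_\cG\mid\xi=y],
\]
where $A_k=0$ outside the domain. By \eqref{eq:energy}, the $A_k$ are bounded in $L^j(B_R)$ for every $j<\infty$. By the interior $C^2$-convergence they tend to $g_\infty1_KA_\infty$ in measure, hence in every $L^j(B_R)$. As $1/s_1+1/s'<1$, we can pass to the limit and get \eqref{eq:weak}. This proves the claim.

\emph{Step 3.} Put
\[
\Psi(r)=\max\Big(\tau^{-1}H(z),\ \sup_{t\ge r}t^{\ep-1}\Omega(t)\Big).
\]
Then $\Psi(1)\le CH(z)$ by \eqref{eq:global}. Since $\Omega$ is continuous and $r^{n/s}\Omega(r)$ is non-decreasing, $\Psi(r/2)\le2^{n+1}\Psi(r)$. Suppose that $[r/2,r]$ consists of $\tau$-good radii and that $\Psi(r/2)\le\tau(r/2)^{1+\ep}$. Then $\Psi(r/2)=\Psi(r)$, for otherwise the supremum defining $\Psi(r/2)$ would be attained at a radius in $[r/2,r]$ satisfying \eqref{eq:bad}.

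At most $C_\tau$ dyadic intervals contain a radius that is not good. With $C_*=2^{(n+1)(C_\tau+1)}C$, induction on $j$ therefore gives $\Psi(2^{-j})\le C_*H(z)$ as long as $C_*H(z)\le\tau2^{-j(1+\ep)}$. This proves the first assertion. The estimate \eqref{eq:decay} follows because $\hat Y\cap B_5\subset\{\hat\psi\le C\}$.
\end{proof}

\subsubsection*{Proof of \eqref{eq:key1}}
Define $r$ by $r^{1+\ep}=C'H(z)$, with $C'$ large. If $r>1$ there is nothing to prove, since $D$ is bounded. Otherwise \eqref{eq:decay} allows us to apply Lemma \ref{lem:local}(a), with $R=\varrho=1$, to the pairs \eqref{eq:pairs} in a rescaling at $(z,r)$. Scaling back gives
\[
D(z)\le|L|+|L^*|\le Cr^{1-\ep}\le CH(z)^{1-2\ep}.
\]
As $\ep$ is arbitrary, this proves \eqref{eq:key1}. \qed

\subsection{Removing the loss in the interior}
We now prove \eqref{eq:key2}. Fix $z\in Y$, put $\Phi=H(z)+MG(z)$, and take a rescaling at $(z,r)$ with $r=c\,\delta(z)^2$. By \eqref{eq:L}, the rescaled domain contains $B_{10}$ if $c$ is small. Set
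\[
\hh=C_2\,r^{-1-\ep}\Phi,
\]
with $C_2$ large. We will show that $D(z)\le Cr^{-2\ep}\Phi$, which suffices. Let $c_2\le1$ be a small constant, to be fixed below. If $\hh>c_2$, then $\Phi\ge cr^2$ and the desired bound follows from \eqref{eq:key1}. So assume $\hh\le c_2$.

We work in the rescaling and omit the hats. Put $a=A(0)$. Let $w$ be the function $w_{A(z)}$ of Lemma \ref{lem:CZ}, rescaled in the same way as $u$. The vector fields $F$ and $A(z)\nabla w_{A(z)}$ both transform by $(L^*)^{-1}$, so $\dv(a\nabla w)=\dv F$. For $C_2$ large, \eqref{eq:decay}, \eqref{eq:omega}, Lemma \ref{lem:CZ} and Proposition \ref{prop:hess} (with a smaller exponent) give
\begin{equation}\label{eq:three}
\inf_{c\in\R}\|u-c\|_{L^s(B_5)}+\sup_{t>0}t^{-n/s}\omega_t+M(\nabla w)(0)\le\hh.
\end{equation}
By \eqref{eq:int}, the matrices $\nabla^2\psi$ and $A$ are uniformly positive and bounded in $C^\beta(B_9)$. Decrease $\beta$ so that $1+\beta\le s'$. For $t\le1$ the section $\{\psi\le t^2\}$ lies between $B_{ct}$ and $B_{Ct}$, so $\{\phi\le t^2\}\subset B_{Ct}$ by Lemma \ref{lem:sec}(i). Hence the \emph{dilation} $(tL,tL^*)$ is a rescaling at $(z,tr)$, for a larger fixed value of $C_0$.

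\subsubsection*{The stopping scale}
For $t\le5$ define
\[
e(t)=\frac1t\inf_{c\in\R}\Big(t^{-n}\int_{B_t}|u-c|^s\Big)^{1/s},\qquad\lambda(t)=\hh+\max_{[t,5]}e.
\]
Let $\tau>0$ be a small constant, and take $c_2$ so small that $\lambda(1)\le C\hh\le\tau$. Then there is $t_*\in(0,1]$ with $\lambda(t_*)=\tau t_*$. Write $\lambda=\lambda(t_*)$. For $t\in[t_*,1]$, the dilation by $t$ satisfies the hypothesis of Lemma \ref{lem:cacc} with $R=1$ and $\cN\le C\lambda/t\le C\tau$. Therefore
\begin{equation}\label{eq:scales}
\int_{B_t}|\nabla u|^{s'}+\E\big[\min(|Z|,t)^{s'}+|V|^{s'};\cA_t\big]\le Ct^n\lambda^{s'}\qquad(t_*\le t\le1).
\end{equation}
Our aim is to show that $\lambda\le C\hh$.

\subsubsection*{Testing the equation}
Let $\theta\le1/8$ be another small constant and let $t_*\le t\le\theta$. Take a function $b$ supported in $B_t$, with $\int b=0$ and $|b|\le t^{-n-1}$. Let $\zeta$ be the Newtonian potential of $b$ for the operator $-\dv(a\nabla\,\cdot\,)$, multiplied by a standard cut-off equal to $1$ on $B_\theta$ and supported in $B_{2\theta}$. With $\rho(y)=t+|y|$, the usual kernel bounds give
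\[
|\zeta|\le C\rho^{1-n},\qquad|\nabla\zeta|\le C\rho^{-n},\qquad[\nabla\zeta]_{C^\beta(y+B_{\rho(y)/2})}\le C\rho(y)^{-n-\beta}.
\]
Moreover $-\dv(a\nabla\zeta)=b+b'$, where $b'$ is supported in $B_{2\theta}$, has mean zero and satisfies $|b'|\le C\theta^{-n-1}$. These constants do not depend on $\theta$. We have
\begin{equation}\label{eq:split}
\int bu=\int(b+b')w-\int b'u+\int(a-A)\nabla u\cdot\nabla\zeta+\int(A\nabla u-F)\cdot\nabla\zeta.
\end{equation}
By \eqref{eq:three} and the Poincar\'e inequality, the first two terms are at most $C_\theta\hh$. By \eqref{eq:scales}, the third is at most $C\int_{B_{2\theta}}\rho^{\beta-n}|\nabla u|\le C\theta^\beta\lambda$. Since $\E\zeta(\xi')=\E\zeta(\xi)$, the last term equals $-\E\mathcal R$, where
\[
\mathcal R=\zeta(\xi')-\zeta(\xi)-\nabla\zeta(\xi)\cdot\nabla^2\psi(\xi)^{-1}(\nabla u(\xi)-V).
\]
We claim that
\[
|\mathcal R|\le C\,1_{B_1}(\xi)\frac{\big(\min(|Z|,\rho(\xi))+|\nabla u(\xi)|+|V|\big)^{1+\beta}}{\rho(\xi)^{n+\beta}}+C\,1_{B_1}(\xi')\frac{\min(|Z|,\rho(\xi'))^{1+\beta}}{\rho(\xi')^{n+\beta}}.
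\]
Suppose first that $|Z|\le\rho(\xi)/2$. Then $\mathcal R=0$ unless $\xi\in B_1$. For $\xi\in B_1$, \eqref{eq:J} gives $\nabla^2\psi(\xi)^{-1}(\nabla u(\xi)-V)=Z+O(|Z|^{1+\beta})$, and the claim follows from Taylor's formula. If instead $|Z|>\rho(\xi)/2$, then $\rho(\xi),\rho(\xi')\le3|Z|$, and each of the three terms of $\mathcal R$ satisfies the bound separately.

Summing over the dyadic shells $\{\rho\asymp2^jt\}$ in $B_1$ and using \eqref{eq:scales}, we get
\[
\E|\mathcal R|\le C\sum_{j\ge0}(2^jt)^{-\beta}\lambda^{1+\beta}\le C\tau^\beta\lambda.
\]
Taking the supremum over $b$ in \eqref{eq:split} now yields
\begin{equation}\label{eq:L1}
t^{-n-1}\inf_{c\in\R}\|u-c\|_{L^1(B_t)}\le C(\tau^\beta+\theta^\beta)\lambda+C_\theta\hh.
\end{equation}

\subsubsection*{Conclusion of the proof of \eqref{eq:key2}}
The embedding $W^{1,s'}(B_1)\subset L^s(B_1)$ is compact. So for every $\kappa>0$ one has $\|v\|_{L^s}\le\kappa\|\nabla v\|_{L^{s'}}+C_\kappa\|v\|_{L^1}$ on $B_1$. Together with \eqref{eq:scales} and \eqref{eq:L1}, this gives
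\[
e(t)\le\lambda/4+C(\tau^\beta+\theta^\beta)\lambda+C_\theta\hh\qquad(t_*\le t\le\theta).
\]
For $\theta\le t\le5$ we have $e(t)\le C_\theta\hh$ by \eqref{eq:three}. Fix $\tau$ and $\theta$ so that $C(\tau^\beta+\theta^\beta)\le1/4$. Then $\lambda\le\lambda/2+C\hh$, and hence $t_*=\lambda/\tau\le C\hh$.

Finally, $\tau$ being small, Lemma \ref{lem:local}(a) applies to the pairs \eqref{eq:pairs} in the dilation by $t_*$. In the original coordinates it gives
\[
D(z)\le t_*(|L|+|L^*|)\le Cr^{1-\ep}\hh\le Cr^{-2\ep}\Phi.
\]
This completes the proof of Theorem \ref{thm:key}. \qed

\subsection{Conclusion of the proof of Theorems \ref{thm:rate} and \ref{thm:stab}}
The map $z\mapsto x_z$ pushes $\nu$ to $\mu$, and both densities are bounded above and below. So it suffices to bound $D$ on $Y$. The uniform estimate in Theorem \ref{thm:stab} follows from \eqref{eq:key1} and \eqref{eq:H} with $q=\infty$.

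Given $2\le p<q$, fix $q_1\in(p,q)$. By \eqref{eq:hess}, $A$ has all moments on $Y$. Hence
\[
\|MG\|_{L^{q_1}}\le C\|F\|_{L^{q_1}}\le C\|V\|_q.
\]
For small $\ep$, H\"older's inequality applied to \eqref{eq:key2} gives
\[
\|D\|_{L^p(Y)}\le C\|H+MG\|_{L^{q_1}(Y)}\le CW_q(\mu,\mu_1).
\]
This proves Theorem \ref{thm:stab}. Sending each cell $C_i$ to $x_i$ shows that $W_\infty(\mu,\mu_h)\le h$, and Theorem \ref{thm:rate} follows. \qed

\section{Sharpness of the exponents}\label{sec:sharp}

\subsection{The rate $h$}
\begin{prop}
Every discretization with $N$ points satisfies $\|\nabla\phi_h-\nabla\phi\|_{L^1(X)}\ge cN^{-1/n}$.
\end{prop}
\begin{proof}
Fix a closed cube in $X$, on which $\nabla^2\phi\asymp I$. Divide it into at least $2N$ open cubes of side $\ell\asymp N^{-1/n}$. At least half of them contain no point $x_i$, and on these the Monge-Amp\`ere measure of $\phi_h$ vanishes. We claim that $\int|\nabla\phi_h-\nabla\phi|\ge c\ell^{n+1}$ on each such cube. Otherwise, rescale to the unit cube and subtract affine functions. This produces convex functions with zero Monge-Amp\`ere measure that converge locally uniformly to a uniformly convex function, contradicting the weak continuity of that measure. Summing over the cubes proves the proposition.
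\end{proof}

\subsection{The endpoints $q=p$ and $\ep=0$}
\begin{prop}\label{prop:end}
The Hessian $\nabla^2\phi$ is bounded on $X$ if either of the following holds.
\begin{enumerate}
\item[(i)] For some $p\in[1,\infty]$, one has $\|\nabla\phi_1-\nabla\phi\|_{L^p(X)}\le CW_p(\mu,\mu_1)$ for all $\mu_1$.
\item[(ii)] $\|\nabla\phi_h-\nabla\phi\|_{L^\infty(X)}\le Ch$ for all discretizations.
\end{enumerate}
\end{prop}
\begin{proof}
(i) Take $\psi_1=\psi+tv$, with $v\in C_c^\infty(Y)$ and $t>0$ small. Then $W_p(\mu,\mu_1)\le t\|\nabla v\|_{L^p(\nu)}$, while $\nabla\phi_1(x_z)-z=-t\nabla^2\phi(x_z)\nabla v(z)+o(t)$. Hence
\[
\|(\nabla^2\phi\circ\nabla\psi)\nabla v\|_{L^p}\le C\|\nabla v\|_{L^p}.
\]
Letting $v$ be a radial bump concentrating at $z$ bounds $|\nabla^2\phi(x_z)|$ independently of $z$.

(ii) Let $x\in X$, and let $e$ be a unit eigenvector of $\nabla^2\phi(x)$ with eigenvalue $\Lambda$. Take as cells the intersections with $X$ of a grid of cubes of side $\ell=h/\sqrt n$, having $x$ as a vertex and $e$ as an axis. In the cubes contained in $X$, let $x_i$ be the center. The sets $\partial\phi_h(x_i)$ cover $\bar Y$, so one of them contains $\nabla\phi(x)$. This set is the convex hull of limits of gradients of $\phi_h$, so $|\nabla\phi(x)-\nabla\phi(x_i)|\le Ch$. As $h\to0$ we thus have $|x_i-x|=O(h)$, and
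\[
Ch\ge\Lambda|e\cdot(x_i-x)|-o(h)\ge\Lambda\ell/2-o(h).
\]
Therefore $\Lambda\le2\sqrt n\,C$.
\end{proof}

Both endpoint estimates consequently fail in the following example, of the kind studied in \cite{SY,CT}.

\begin{example}
Let $X$ be the unit square, $Y$ a disc of area one, and $f=g=1$. Since $n=2$ and $\det\nabla^2\phi=1$, the Hessian and its inverse have the same norm. We show that this norm is unbounded.

If it were bounded, then $L=rI$ would define rescalings at the point $z\in\partial Y$ corresponding to a corner of $X$. For each $\tau$, all sufficiently small radii are $\tau$-good at $z$. By Lemma \ref{lem:cone} we would obtain a $2$-homogeneous solution of $\det\nabla^2\phi_\infty=1$ whose gradient maps a quadrant onto a half-plane. By homogeneity, the tensor $\nabla^3\phi_\infty(x)$ annihilates $x$, so it is a multiple of $(x^\perp)^{\otimes3}$. By the differentiated equation it is trace-free with respect to $\nabla^2\phi_\infty$, so it vanishes. Thus $\nabla\phi_\infty$ is linear, which is impossible.

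Products with a cube give examples in every dimension $n\ge2$. For all of them the rate provided by \cite{Be} is $h^{1/2^n}$, whereas Theorem \ref{thm:rate} gives $h$.
\end{example}

\end{document}
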